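\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}

\title{Uniqueness Guarantees for Unmixing PSFs without a Manifold on Generic Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $p$ spike trains, each blurred by its own unknown point spread function (PSF), is observed once, in continuous time and without noise. We show that it determines the PSFs when the spike locations are rationally independent and sufficiently spread out. No subspace, manifold or minimal separation is needed. Each PSF is an arbitrary profile on a window of length $W$, possibly convolved with an unknown Voigt kernel, and the nonzero amplitudes are arbitrary. If the support is known and each train finely covers an interval of length $D$, the PSFs are unique up to scale for $W<D/(2p)$. For $p\geq2$, this fails for some PSFs once $W>D/(2p-1)$. If the support is unknown, with at most $\rho$ spikes per window and more than $256p\rho$ spikes per train, every decomposition with no more PSFs and spikes than the true one uses the true PSFs, up to scale and shift. The order $p\rho$ is optimal for $p,\rho\geq2$. As an application, with a known support, independent pulses and enough samples, least squares over a non-degenerate compact manifold of such PSFs is Lipschitz stable and has a strong basin of attraction, with non-explicit constants.
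\end{abstract}

\section{Introduction}

In point spread function (PSF) unmixing, several spike trains are blurred by different unknown kernels, and only their sum is recorded.

The trains may be the firing times of neurons sharing an electrode, or the emission lines of the chemical species in laser-induced breakdown spectroscopy (LIBS). In both cases the kernels come from physics that is hard to model. It therefore matters how much must be assumed about them for the record to determine them.

Most guarantees rest on a finite-dimensional model. Convex methods for blind deconvolution and demixing use known subspaces, at least one of which is random~\cite{ARR,Chi,LS,JKS}. Identifiability is known for generic subspaces or bases~\cite{LLB,KK}, whereas sparsity in the canonical basis allows ambiguities~\cite{CM}. A single unstructured kernel on a grid has been studied for disjoint pulses~\cite{HB}, and for sparse random trains under incoherence conditions~\cite{ZKW}. Off-grid shifts of several kernels are reconstructed in~\cite{BSY}, where the kernels are known.

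Michelena, Ferreira Da Costa and Picheral~\cite{MFP1} replace the subspace with a one-parameter manifold, and exploit the fact that the support is tabulated in LIBS. They bound from below the radius of the strong basin of attraction of least squares in terms of the minimal separation. Noise, variable projection and general dictionaries are added in~\cite{MFP2,MFP3}. These guarantees are local, they degrade as the lines approach one another, and they presume that the right manifold has been postulated.

\subsection{Contributions and Organization of the Paper}

We ask whether knowledge of the support can replace the manifold altogether. For generic supports and the infinite-dimensional PSF class defined below, Theorem~\ref{thm:known} shows that it can. On dense supports, it locates the largest admissible PSF length within a factor $2p/(2p-1)$. Theorem~\ref{thm:blind} shows that the support need not be known either, provided that each train has enough spikes and the sparsest decomposition is sought. Both theorems hold for \emph{all} PSFs in the class and \emph{all} nonzero amplitudes, and neither requires a single isolated pulse. We know of no earlier result of this kind for several overlapping trains. These are uniqueness theorems, and they do not provide an algorithm.

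Subsection~\ref{sec:model} sets out the model, and Section~\ref{sec:main} states the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:tight} shows that their conditions are nearly tight and draws consequences for the estimator of~\cite{MFP1}. Section~\ref{sec:conclusion} concludes.

\subsection{Problem Formulation}\label{sec:model}

For $W>0$, let $J_W=[-\frac W2,\frac W2]$. Let $\G_W$ be the set of nonzero real functions $g\in L^2(\R)$ whose Fourier transform satisfies
\begin{equation}\label{eq:class}
\widehat g(\omega)=\widehat h(\omega)\,e^{-\sigma\omega^2-\gamma\omega},\qquad \omega>0,
\end{equation}
for some $\sigma,\gamma\geq0$ and some complex distribution $h$ supported in $J_W$. We fix one such representation for each $g$, and call $h$ the \emph{core} and $(\sigma,\gamma)$ the \emph{tail} of $g$.

The class $\G_W$ contains every nonzero real $L^2$ function supported in $J_W$. It also contains the Gauss, Lorentz and Voigt kernels of \emph{all} widths, and their convolutions with any nonzero finite signed measure on $J_W$, such as a slit function. Evenness, positivity and smoothness are not assumed.

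A \emph{pulse} is a real multiple of a translate of a PSF. We observe on $\R$ the sum of $L=\sum_iL_i$ pulses
\begin{equation}\label{eq:model}
x^\star=\sum_{i=1}^p g_i^\star*\mu_i^\star,\qquad
\mu_i^\star=\sum_{\ell=1}^{L_i}\eta^\star_{i,\ell}\,\delta_{t_{i,\ell}},
\end{equation}
where $g_i^\star\in\G_W$ and $\eta^\star_{i,\ell}\in\R\setminus\{0\}$. The cores, tails and amplitudes are unknown. The support of the $i$-th modality is $T_i=\{t_{i,\ell}\}_\ell$, and $T=\bigcup_iT_i$.

\section{Main Results}\label{sec:main}

\subsection{Identifying Supports}

\begin{definition}
The support $(T_1,\dots,T_p)$ is \emph{identifying} if the following holds for every signal~\eqref{eq:model} on it. Whenever $x^\star=\sum_i g_i*\mu_i$, with $g_i\in\G_W$ and $\mu_i$ a real measure carried by $T_i$, each $g_i$ is proportional to $g_i^\star$.
\end{definition}

Once the PSFs are known and normalized, the amplitudes solve a linear system. On an identifying support, they are therefore determined exactly when they would be with known PSFs.

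Some arithmetic condition is needed. Take $p=1$, $T=\{0,\Delta,\dots,(L-1)\Delta\}$ with $\Delta<W$, a narrow bump $b$, and $\nu=\sum_{k=0}^{L-2}\delta_{k\Delta}$. In the product
\[
b*(\delta_0+2\delta_\Delta)*(2\delta_0+\delta_\Delta)*\nu,
\]
either middle factor can be assigned to the PSF and the other to the spikes, however large $L$ is.

We call the support \emph{generic} if the $L$ locations are linearly independent over $\Q$. This holds almost surely whenever the locations have a joint density.

\subsection{Coverage and Overlap}

Two quantities take the place of the minimal separation. The \emph{coverage} at scale $\varepsilon>0$ is
\begin{equation}
V(\varepsilon)=\min_{i}\big|T_i+[0,\varepsilon]\big|,
\end{equation}
where $|\cdot|$ is the Lebesgue measure. Adding spikes can only increase it. The \emph{overlap} is the largest number of spikes in one window,
\begin{equation}
\rho=\max_{s\in\R}\#\big(T\cap[s,s+W]\big).
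\end{equation}
We call the support \emph{$\varepsilon$-dense in $[0,D]$} if each $T_i$ lies in $[0,D]$ and meets all its closed subintervals of length $\varepsilon$. In that case $V(\varepsilon)\geq D-\varepsilon$.

\subsection{Main Result Statements}

\begin{theorem}[Known support]\label{thm:known}
Assume that the support is generic and that, for some $\varepsilon>0$,
\begin{equation}\label{eq:coverage}
V(\varepsilon)>2p\,(W+\varepsilon).
\end{equation}
Then it is identifying. So is every support, generic or not, obtained from it by a small enough displacement of the locations.
\end{theorem}

Taking $\varepsilon=W$, it suffices that each $T_i$ contain $4p+1$ locations at mutual distances at least $W$. Any number of other spikes, of any modality, may lie arbitrarily close to them.

For $\varepsilon$-dense supports, \eqref{eq:coverage} holds if $W<D/(2p)$ and $\varepsilon$ is small. Proposition~\ref{prop:converse} shows that the conclusion fails for $p\geq2$ and $W>D/(2p-1)$.

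\begin{theorem}[Unknown support]\label{thm:blind}
Assume that the support of~\eqref{eq:model} is generic. Suppose that $x^\star$ is also a sum of $L'$ pulses, at arbitrary locations, built from at most $p$ PSFs $g_k\in\G_W$. Then at least
\begin{equation}\label{eq:shared}
L-4(L'-L)-256\,p\rho
\end{equation}
of the true pulses occur among these $L'$ pulses.

In particular, if $L'\leq L$ and $\min_iL_i>256p\rho$, every $g_i^\star$ is a multiple of a translate of some $g_k$. If, moreover, the family of all translates of $g_1^\star,\dots,g_p^\star$ is linearly independent, the two decompositions consist of the same pulses.
\end{theorem}

The last assumption holds, for instance, when the tails are distinct (Lemma~\ref{lem:tails}). The overlap may be arbitrarily large. If each modality has $n$ spikes, spread over $[0,D]$ so that $\rho\leq2pnW/D$, the condition on $L_i$ holds for $W<D/(512p^2)$, whatever $n$ is. The constant $256$ is not optimized.

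\section{Proofs of Theorems~\ref{thm:known} and~\ref{thm:blind}}\label{sec:proofs}

Subtracting two decompositions gives a relation $\sum_ah_a*\mu_a=0$ among a few cores. We replace the cores with finitely supported measures, and differentiate the relation along $\Q$-linear functionals of the locations. This isolates individual pulses without enlarging any support. A dimension count then limits the number of pulses that can be isolated.

Two ideas are borrowed. The comparison of volume and boundary in Lemma~\ref{lem:transfer} follows arguments that produce finitely supported solutions of difference equations~\cite{DS,Elek}. The use of $\Q$-linear functionals is familiar from the standard proof of Dehn's theorem on tiling rectangles~\cite{Dehn}. For one modality, the question is also related to Ritt's factorization of exponential sums~\cite{Ritt}.

\subsection{Removing the Tails}

\begin{lemma}\label{lem:tails}
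A finite sum of pulses built from $\G_W$ vanishes if and only if, for each tail, the corresponding sum of scaled and translated cores vanishes.
\end{lemma}

\begin{proof}
Sufficiency holds because a real function is determined by its Fourier transform on $\omega>0$.

For necessity, suppose that some sum of cores is nonzero. Among these, let $u$ be the one whose tail $(\sigma,\gamma)$ is lexicographically smallest. Fourier transforms of cores grow at most polynomially, so $\widehat u(\omega)=O(e^{-c\omega})$ as $\omega\to+\infty$, for some $c>0$. Mollifying $u$ gives a nonzero compactly supported $f\in L^2$ with the same decay. But every nonzero compactly supported $f\in L^2$ satisfies $\int|\log|\widehat f(\omega)||\,(1+\omega^2)^{-1}d\omega<\infty$ \cite[Theorem~XII]{PW}, a contradiction.
\end{proof}

\subsection{Finitely Supported Relations}

Let $\Gamma\subset\R$ be a finitely generated subgroup of rank at least two. Let $\C[\Gamma]$ be the convolution algebra of finitely supported complex measures on $\Gamma$, and write $f(t)$ for the mass of $f$ at $t$. The \emph{left endpoint} of $f\neq0$ is $\min\supp f$, and its \emph{length} is the diameter of $\supp f$. Elements with distinct left endpoints are linearly independent.

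For a $\Q$-linear map $\chi:\R\to\Q$, put $(\partial_\chi f)(t)=\chi(t)f(t)$. Then $\supp\partial_\chi f\subset\supp f$, and additivity of $\chi$ gives
\begin{equation}\label{eq:leibniz}
\partial_\chi(f*f')=(\partial_\chi f)*f'+f*(\partial_\chi f').
\end{equation}

Fix a basis $\beta_0,\dots,\beta_r$ of $\Gamma$, and set $v_n=n^r/|\beta_0|$ and
\[
F_n=\Big\{\sum_{j=0}^rk_j\beta_j:\ k\in\Z^{r+1},\ 0\leq k_1,\dots,k_r<n\Big\}.
\]
For every bounded interval $J$ and every $s\in\Gamma$, as $n\to\infty$,
\begin{subequations}\label{eq:folner}
\begin{align}
\#(F_n\cap J)&=(|J|+o(1))\,v_n,\\
\#\big((F_n\,\triangle\,(F_n+s))\cap J\big)&=o(v_n).
\end{align}
\end{subequations}
The first estimate is the equidistribution of the multiples of $\beta_1/\beta_0$ modulo one, which is uniform in the starting point. The second holds because only $O(n^{r-1})$ tuples $(k_1,\dots,k_r)$ contribute, each with boundedly many points in $J$.

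\begin{lemma}[Counting]\label{lem:count}
Let $\mu_1,\dots,\mu_m\in\C[\Gamma]$, and let $I_1,\dots,I_m$ be compact intervals. Let $\Lambda$ be a finite set of left endpoints of nonzero elements of the form $\sum_a\varphi_a*\mu_a$, with $\varphi_a\in\C[\Gamma]$ supported in $I_a$. Then, for every $\lambda>0$,
\begin{equation}\label{eq:count}
\big|\Lambda+[0,\lambda]\big|\leq\sum_{a=1}^m(|I_a|+\lambda).
\end{equation}
\end{lemma}

\begin{proof}
For each $z\in\Lambda$, fix a tuple $\varphi^z$ that produces the left endpoint $z$. Let $S=\bigcup_{z,a}(\supp\varphi^z_a-z)$, a finite set. For each $y\in F_n\cap(\Lambda+[0,\lambda])$, choose $z\in\Lambda$ with $y-z\in[0,\lambda]$, and translate $\varphi^z$ by $y-z$.

The resulting tuples are linearly independent, since they produce the distinct left endpoints $y$. Their $a$-th components are supported in $(F_n+S)\cap(I_a+[0,\lambda])$. By~\eqref{eq:folner}, we thus have $(|\Lambda+[0,\lambda]|+o(1))v_n$ independent vectors in a space of dimension $\sum_a(|I_a|+\lambda+o(1))v_n$.
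\end{proof}

For a homomorphism $\pi:\Gamma\to\R$, write $\pi f=\sum_tf(t)\delta_{\pi(t)}$. The homomorphisms form a finite-dimensional space, and those near the inclusion map describe small displacements of the locations.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $S\subset\Gamma$ be finite and nonempty, and let $W'>W$. Every $\pi$ in some neighborhood of the inclusion, depending only on $\Gamma,S,W,W'$, has the following property. Suppose that finitely many distributions $h_a$ supported in $J_W$, and measures $\mu_a,\nu_a$ carried by $S$, satisfy
\[
\sum_ah_a*\pi\mu_a=0,\qquad \sum_ah_a*\pi\nu_a\neq0.
\]
Then there are $\varphi_a\in\C[\Gamma]$ supported in $J_{W'}$ with
\[
\sum_a\varphi_a*\mu_a=0,\qquad\sum_a\varphi_a*\nu_a\neq0.
\]
\end{lemma}

\begin{proof}
Let $\zeta=(W'-W)/6$, and let $J$ be a compact interval containing $J_{W'}+S$. Call $t\in J\cap(F_n+S)$ an \emph{interior point} if $t-S\subset F_n$, and a \emph{boundary point} otherwise. By~\eqref{eq:folner}, we can fix $n$ such that every subinterval of $J$ of length $\zeta/2$ contains more interior points than there are boundary points in all of $J$. It suffices to check this on finitely many intervals of length $\zeta/4$.

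We require $\pi$ to be injective on the interior points, and to move each of $t$, $s$ and $t-s$ by less than $\zeta/4$, for $t$ interior and $s\in S$. These finitely many conditions define the neighborhood.

After mollification, the $h_a$ are smooth and supported in $J_W+[0,\zeta]$. The function $y=\sum_ah_a*\pi\nu_a$ is still nonzero, because the Fourier transforms involved are entire. For a finitely supported measure $\psi$ on $[0,\zeta]$, define
\[
\varphi_a(u)=(h_a*\psi)(\pi(u)),\qquad u\in F_n\cap J_{W'},
\]
and $\varphi_a(u)=0$ elsewhere. The displayed formula is valid for every $u=t-s$ with $t$ interior and $s\in S$: if $u\notin J_{W'}$, both sides vanish. Hence, at interior points,
\[
\sum_a(\varphi_a*\mu_a)(t)=0,\quad
\sum_a(\varphi_a*\nu_a)(t)=(y*\psi)(\pi(t)).
\]
The equation $\sum_a\varphi_a*\mu_a=0$ therefore amounts to one linear condition on $\psi$ per boundary point.

Let $\alpha=\min\supp y$. The interval $[\alpha+\frac\zeta4,\alpha+\frac{3\zeta}4]$ lies in $J$. For each interior point $t$ that it contains, the support of $u\mapsto y(\pi(t)-u)$ on $[0,\zeta]$ has right endpoint $\pi(t)-\alpha\in(0,\zeta)$. These endpoints are distinct, so the functionals $\psi\mapsto(y*\psi)(\pi(t))$ are linearly independent. They outnumber the boundary conditions. Hence some $\psi$ satisfies all boundary conditions while one of these functionals is nonzero.
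\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

Choose $W'>W$ with $V(\varepsilon)>2p(W'+\varepsilon)$. Let $\Gamma$ be the group generated by $T$. It is free on $T$, so every displacement of the locations extends to a homomorphism $\pi$. Take $\pi$ in the neighborhood given by Lemma~\ref{lem:transfer} for $S=T$, and suppose that $\sum_kg_k^\star*\pi\mu_k^\star=\sum_kg_k*\pi\mu_k$.

\emph{Step 1: reduction.} Fix $i$. Let $h_k$ be the core of $g_k^\star$ if this PSF has the same tail as $g_i^\star$, and zero otherwise. Define $h_k'$ from $g_k$ in the same way. Then $h_i\neq0$, and Lemma~\ref{lem:tails} gives
\[
\sum_k\big(h_k*\pi\mu_k^\star-h'_k*\pi\mu_k\big)=0.
\]
If $\mu_i^\star(t)h_i=\mu_i(t)h_i'$ for some $t\in T_i$, then $g_i$ is proportional to $g_i^\star$, as required. Suppose that there is no such $t$.

Apply Lemma~\ref{lem:transfer} once for each $t\in T_i$, with the $\nu_a$ obtained by restricting the measures to $\{t\}$, and take a generic linear combination of the resulting tuples. We obtain $\varphi_k,\varphi_k'\in\C[\Gamma]$, supported in $J_{W'}$, such that the elements
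\[
G_t=\mu_k^\star(t)\varphi_k-\mu_k(t)\varphi'_k,\qquad t\in T_k,
\]
satisfy
\begin{equation}\label{eq:relation}
\sum_{t\in T}\delta_t*G_t=0,\qquad G_t\neq0\ \text{ for all } t\in T_i.
\end{equation}

\emph{Step 2: short bases.} The space $E_k=\operatorname{span}\{G_t:t\in T_k\}$ has dimension at most two. Let $K=\{i\}\cup\{k:\dim E_k=2\}$. If $\dim E_k=2$, then $\varphi_k$ and $\varphi'_k$ are independent. Since $\mu_k^\star(t)\neq0$, it follows that $G_t\neq0$ on $T_k$ for every $k\in K$.

The left endpoints of the nonzero elements of $E_k$ take exactly $\dim E_k$ values. For $k\in K$, let $d_k^-$ be the difference between the largest and the smallest, and define $d_k^+$ likewise for right endpoints. Let $d\in[0,W']$ be the least of all these numbers. After reflecting~\eqref{eq:relation} if necessary, $d=d_j^-$ for some $j\in K$.

If $\dim E_k=2$, then $E_k$ has a basis whose lengths add up to at most $2W'-2d$. To see this, take an element with the larger left endpoint and one with the smaller right endpoint. Each has length at most $W'-d$, which suffices if they are independent. Otherwise their common length is at most $W'-2d$, and any second basis vector will do.

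Choose such bases, and any basis of the other $E_k$. List all basis vectors as $e_a$, let $I_a$ be the convex hull of $\supp e_a$, and put $\lambda=d+\varepsilon$. A two-dimensional $E_k$ contributes at most $2(W'+\varepsilon)$ to $\sum_a(|I_a|+\lambda)$. A one-dimensional $E_k$ contributes at most $W'+d+\varepsilon$. Hence
\begin{equation}\label{eq:budget}
\sum_a(|I_a|+\lambda)\leq2p(W'+\varepsilon).
\end{equation}

\emph{Step 3: differentiation.} For $t\in T_k$, expand $G_t=\sum_a\nu_a(t)e_a$ in the basis of $E_k$, with the other coefficients equal to zero. Then~\eqref{eq:relation} reads $\sum_ae_a*\nu_a=0$. For $t\in T_j$, genericity provides a $\Q$-linear $\chi$ equal to one at $t$ and to zero on $T\setminus\{t\}$. By~\eqref{eq:leibniz},
\begin{equation}\label{eq:isolate}
\delta_t*G_t=-\sum_a(\partial_\chi e_a)*\nu_a,\qquad \supp\partial_\chi e_a\subset I_a.
\end{equation}
So Lemma~\ref{lem:count} applies to the set $\Lambda$ of left endpoints of the elements $\delta_t*G_t$, $t\in T_j$. Each such endpoint is $t+\alpha$ or $t+\alpha+d$, where $\alpha$ is the smallest left endpoint in $E_j$. Therefore
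\[
\Lambda+[0,\lambda]\supset T_j+\alpha+d+[0,\varepsilon].
\]
Now~\eqref{eq:count} and~\eqref{eq:budget} give $V(\varepsilon)\leq2p(W'+\varepsilon)$, a contradiction.\hfill$\square$

\subsection{Splitting a Vanishing Sum of Pulses}

When the support is unknown, the competing locations need not be generic. We use the following structure theorem, which assumes nothing about the locations. A \emph{cluster} is a set of pulses with a common tail whose locations have diameter at most $2W$.

\begin{proposition}\label{prop:split}
Suppose that finitely many pulses, built from $m$ PSFs in $\G_W$, sum to zero. Then one can select at most $2m$ disjoint clusters among them with the following property. If a $\Q$-subspace $H\subset\R$ contains the locations of all clustered pulses, then the pulses located in each coset of $H$ sum to zero.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tails}, we may treat each tail separately, since the numbers of PSFs add up to $m$. The relation is then $\sum_{a=1}^mh_a*\mu_a=0$. Let $\Gamma$ be generated by the locations, $1$ and $\sqrt2$. Choose $W'>W$ such that no distance between two locations lies in $(2W,2W']$. Let $\mathcal K$ and $\mathcal R$ be the kernel and the range of the map $\varphi\mapsto\sum_a\varphi_a*\mu_a$ on tuples in $\C[\Gamma]$ supported in $J_{W'}$.

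Let $Z$ be the closure of the set of left endpoints of nonzero elements of $\mathcal R$. By Lemma~\ref{lem:count} and continuity, $|\Lambda+[0,W']|\leq2mW'$ for every finite $\Lambda\subset Z$. So $Z$ contains at most $2m$ points at mutual distances at least $W'$. Proceeding from left to right, we can thus cover $Z$ by at most $2m$ closed intervals of length $W'$. For each interval, form a cluster from the pulses, not yet clustered, whose window $t+J_{W'}$ meets it. Their locations have diameter at most $2W'$, hence at most $2W$.

Given $H$, choose a $\Q$-linear $\chi:\R\to\Q$ that vanishes on $H$ and takes distinct values on the finitely many cosets containing a location. For $\varphi\in\mathcal K$, \eqref{eq:leibniz} gives
\[
f:=\sum_a\varphi_a*\partial_\chi\mu_a=-\sum_a(\partial_\chi\varphi_a)*\mu_a\in\mathcal R.
\]
The measures $\partial_\chi\mu_a$ involve only unclustered pulses, so $\supp f$ misses $Z$. A nonzero element of $\mathcal R$ has its left endpoint in $Z$. Hence $f=0$, that is, $\partial_\chi\varphi\in\mathcal K$.

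By Lagrange interpolation, the restriction $\varphi^{(r)}$ of $\varphi$ to the level set $\{\chi=r\}$ is a polynomial in $\partial_\chi$ applied to $\varphi$. So it lies in $\mathcal K$. Let $C$ be a coset containing a location. Restricting the identity $\sum_a\varphi^{(r)}_a*\mu_a=0$ to $\{\chi=r+\chi(C)\}$, and summing over $r$, yields
\[
\sum_a\varphi_a*(\mu_a|_C)=0\qquad\text{for all }\varphi\in\mathcal K.
\]
Lemma~\ref{lem:transfer}, with $\pi$ the inclusion and $\nu_a=\mu_a|_C$, now forces $\sum_ah_a*(\mu_a|_C)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}

For an integer $k\geq1$, a set of diameter at most $kW$ contains at most $k\rho$ true locations.

\emph{Step 1: a set of true pulses with zero sum has at most $4p\rho$ elements.} Apply Proposition~\ref{prop:split} to this set, with $H$ spanned by the clustered locations. By genericity, an unclustered pulse would be alone in its coset, and would therefore vanish. So all the pulses lie in at most $2p$ clusters, each with at most $2\rho$ elements.

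\emph{Step 2: if $x^\star$ is a sum of $L''$ pulses built from at most $5p$ PSFs in $\G_{3W}$, then $L''\geq L-76p\rho$.} Apply Proposition~\ref{prop:split} to the difference of the two decompositions, with $m\leq6p$ and $3W$ in place of $W$. The clusters contain at most $12p\cdot6\rho=72p\rho$ true pulses. Let $H$ be spanned by their locations and all $L''$ competing locations. By genericity, $H$ contains at most $\dim_\Q H\leq L''+72p\rho$ true locations. The pulses located outside $H$ are all true and sum to zero. By Step~1, there are at most $4p\rho$ of them.

\emph{Step 3: few competing pulses are clustered.} Apply Proposition~\ref{prop:split} to the difference of the two decompositions in the theorem. There are at most $4p$ clusters. They contain $c\leq8p\rho$ true pulses and, say, $c'$ competing pulses. The competing pulses of one cluster share a tail, so their sum is zero or a single pulse built from $\G_{3W}$. Merging them expresses $x^\star$ with at most $L'-c'+4p$ pulses and $5p$ PSFs. Since $\rho\geq1$, Step~2 gives
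\begin{equation}\label{eq:cprime}
c'\leq L'-L+80p\rho.
\end{equation}

\emph{Step 4: matching.} Let $H$ be spanned by the $c+c'$ clustered locations. Call a true pulse \emph{solitary} if its coset is not $H$ and contains no other true location.

Let $n_0\geq c$ be the number of true locations in $H$. Any other coset with $k\geq2$ true locations supplies $k-1\geq k/2$ differences lying in $H$. By genericity, these differences and the $n_0$ locations are jointly independent. Hence at most $n_0+2(c+c'-n_0)\leq c+2c'$ true pulses are not solitary. The number $s$ of solitary pulses thus satisfies $s\geq L-c-2c'$.

Each solitary pulse is the sum of the competing pulses in its coset. There is at least one of these, and none is clustered. Let $M$ count the solitary pulses for which there is exactly one. These $M$ pulses occur in both decompositions, and $M+2(s-M)\leq L'-c'$. Therefore
\[
M\geq2L-L'-2c-3c'.
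\]
Substituting $c\leq8p\rho$ and~\eqref{eq:cprime} gives~\eqref{eq:shared}.

If $L'\leq L$ and $L_i>256p\rho$, some pulse of modality $i$ is shared, which proves the second claim. Under the last assumption, no $g_i^\star$ is a multiple of a translate of another, so the true and competing PSFs correspond bijectively. By linear independence, each true pulse is then the sum of the competing pulses proportional to it. Since $L'\leq L$, there is exactly one for each true pulse, and there are no others.\hfill$\square$

\section{Tightness and Application}\label{sec:tight}

\subsection{Tightness of Theorems~\ref{thm:known} and~\ref{thm:blind}}

\begin{proposition}\label{prop:converse}
Let $p\geq2$, $D>0$ and $W>D/(2p-1)$. If $\varepsilon$ is small enough, no generic support that is $\varepsilon$-dense in $[0,D]$ is identifying. For every choice of nonzero true amplitudes, there is a counterexample with smooth PSFs supported in $J_W$.
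\end{proposition}

\begin{proof}
Choose $w$ with $D/(2p-1)<w<\min\{W,D/p\}$, and $\varepsilon$ with $p(w+\varepsilon)<D-2\varepsilon$. Let $\Gamma$ be generated by $T$. Choose real measures $\mu_i'$ on $T_i$ whose ratios $\mu'_i(t)/\mu_i^\star(t)$ are distinct. Consider the system
\[
\sum_i(\varphi_i*\mu_i^\star-\varphi_i'*\mu_i')=0
\]
for real $\varphi_i,\varphi'_i$ supported in $F_n\cap J_w$. By~\eqref{eq:folner}, it has $(2pw+o(1))v_n$ unknowns and at most $(D+w+o(1))v_n$ equations. So it has a nonzero solution.

Whenever $\varphi_i,\varphi'_i$ are dependent, write them as multiples of one nonzero real $e_i$ supported in $\Gamma\cap J_w$. The $i$-th summand then equals $e_i*\nu_i$, with $\nu_i$ carried by $T_i$.

Suppose that all pairs are dependent, and take $j$ with $(\varphi_j,\varphi'_j)\neq0$. Since the ratios are distinct, $\nu_j$ vanishes at no more than one point of $T_j$. As in~\eqref{eq:isolate}, Lemma~\ref{lem:count} applies to the left endpoints of $\delta_t*e_j$ for all other $t\in T_j$. With $\lambda=\varepsilon$, it gives $D-2\varepsilon\leq p(w+\varepsilon)$, a contradiction. So some pair is independent.

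Let $b\neq0$ be a smooth real bump supported in $J_{W-w}$. For independent pairs, set $g_i^\star=b*\varphi_i$, $g_i=b*\varphi'_i$ and $\mu_i=\mu'_i$. For dependent pairs, set $g_i^\star=g_i=b*e_i$ and $\mu_i=\mu_i^\star-\nu_i$. The two mixtures are equal, and the PSFs of an independent pair are not proportional.
\end{proof}

The order $p\rho$ in Theorem~\ref{thm:blind} is also necessary. Let $p,\rho\geq2$, and let $g_1^\star$ be a nonnegative bump supported in $J_{W/2}$. Let $T_1$ consist of $p-1$ groups of $\rho$ locations, each group of diameter less than $W/2$. Place the groups, and any number of spikes of the other modalities, generically and more than $W$ apart. Give all spikes positive amplitudes. Let $g_2^\star,\dots,g_p^\star$ be the recentered waveforms of the $p-1$ groups.

Each group is now a single pulse of another modality. So $x^\star$ has a sparser decomposition that uses only $g_2^\star,\dots,g_p^\star$. Their supports have larger diameters than that of $g_1^\star$, so none is a multiple of a translate of it. The theorem therefore fails with $L_1=(p-1)\rho$, even for nonnegative PSFs and amplitudes.

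\subsection{Application to Least Squares over a Manifold}

We return to the estimator of~\cite{MFP1}, with a shape parameter of any dimension. Let $\Theta\subset\R^q$ be compact, and let $\theta\mapsto g_\theta$ be a $C^2$ map from a neighborhood of $\Theta$ to the bounded continuous functions on $\R$. Assume that, on $\Theta$, the PSF $g_\theta$ lies in $\G_W$ and its directional derivatives lie in $\G_W\cup\{0\}$. Varying the tail is compatible with this assumption: differentiating~\eqref{eq:class} in $\sigma$ or $\gamma$ multiplies $\widehat h$ by a polynomial.

Let $\xi=(\theta_1,\dots,\theta_p,\eta)$ range over a compact set $\Xi\subset\Theta^p\times\R^L$ containing the ground truth $\xi^\star$. Let $I$ be a compact interval whose interior contains $T+J_W$. Write $X(\xi)\in C(I)$ for the model signal, $X_N(\xi)$ for its $N$ uniform samples on $I$, and
\[
\mathcal L(\xi)=\tfrac12\|X_N(\xi)-X_N(\xi^\star)\|_2^2.
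\]

\begin{corollary}
Let the support be identifying, for instance as in Theorem~\ref{thm:known}. Assume that:
\begin{enumerate}
\item for each $i$, neither $g_\theta$ with $\theta\in\Theta\setminus\{\theta_i^\star\}$, nor the derivative of $g$ at $\theta_i^\star$ in a nonzero direction, lies in $\R g_{\theta_i^\star}$;
\item the $L$ true pulses are linearly independent.
\end{enumerate}
Then there are $\kappa>0$ and $N_0$ such that, for $N\geq N_0$ and all $\xi\in\Xi$,
\begin{equation}\label{eq:growth}
\mathcal L(\xi)\geq\tfrac12\kappa^2N\,\|\xi-\xi^\star\|_2^2.
\end{equation}
Moreover, $\mathcal L$ is strongly convex and smooth on a ball around $\xi^\star$ that does not depend on $N$. If a noise vector $z$ is added to the samples, every least-squares minimizer over $\Xi$ lies within $2\|z\|_2/(\kappa\sqrt N)$ of $\xi^\star$.
\end{corollary}

The first assumption says that the shape parameter can be read from a single isolated pulse. The second is needed even when the PSFs are known.

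\begin{proof}
By~\eqref{eq:class}, each $g\in\G_W$ equals $2\operatorname{Re}(h*k)$, where $\widehat k(\omega)=\mathbf 1_{\omega>0}\,e^{-\sigma\omega^2-\gamma\omega}$. Since $k$ is real-analytic off the origin, $g$ is real-analytic off $J_W$. So a sum of pulses located in $T$ that vanishes on $I$ vanishes on $\R$.

If $X(\xi)=X(\xi^\star)$, the PSFs are therefore proportional, and the two assumptions give $\xi=\xi^\star$.

A vector in the kernel of the differential $X'(\xi^\star)$ gives a relation $\sum_iu_i*\mu_i^\star=\sum_ig_i^\star*\nu_i$. Here $u_i$ is a directional derivative of $g$ at $\theta_i^\star$, and $-\nu_i$ is the variation of the amplitudes. Add $g_i^\star*\mu_i^\star$ to both sides whenever $u_i=0$. Since the support is identifying, $u_i\in\R g_i^\star$ for all $i$. The two assumptions then show that the vector is zero.

Consider the secants $(X(\xi)-X(\xi^\star))/\|\xi-\xi^\star\|_2$ for $\xi\in\Xi\setminus\{\xi^\star\}$, together with the image of the unit sphere under $X'(\xi^\star)$. They form a compact subset of $C(I)$ that avoids zero. By equicontinuity, the mean of the $N$ squared samples converges uniformly on this set, so it exceeds some $\kappa^2>0$ for large $N$.

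This proves~\eqref{eq:growth}. As the residual vanishes at $\xi^\star$, it also gives $\nabla^2\mathcal L(\xi^\star)\succeq\kappa^2N\,\mathrm{Id}$. The maps $N^{-1}\nabla^2\mathcal L$ are bounded and equicontinuous near $\xi^\star$, which provides the ball. Finally, a noisy minimizer $\hat\xi$ satisfies $\|X_N(\hat\xi)-X_N(\xi^\star)\|_2\leq2\|z\|_2$, and~\eqref{eq:growth} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a generic and sufficiently spread support, one mixture determines PSFs with arbitrary cores and unknown Voigt tails, without a minimal separation. For known dense supports and $p\geq2$, the critical core length lies between $D/(2p)$ and $D/(2p-1)$. For unknown supports, the sparsest decomposition identifies the PSFs from an order-optimal number of spikes per modality. In this regime, a manifold is not needed for uniqueness, although it still reduces the problem to finitely many samples and parameters.

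Several questions remain. We give no explicit bound on the neighborhood in Theorem~\ref{thm:known}, nor on $\kappa$ and $N_0$, so the explicit radii of~\cite{MFP1,MFP2,MFP3} remain the quantitative guarantees for separated lines. Kernels outside $\G_W$, such as the Laplace kernel, are not covered. An efficient and stable algorithm that reaches the thresholds above has yet to be found.

\end{document}
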